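# Network-based Heterogeneity Analysis with Arbitrary Group Memberships: Optimal Rates for Many Overlapping Groups

Claude

*Autonomous unpublished manuscript*

*Abstract:* Heterogeneity in gene expression networks and their regulation is commonly described by a mixture of conditional Gaussian graphical models. The available consistency theorem assumes that memberships are unrelated to the regulators and that the groups barely overlap. It also concerns a local maximizer that is located using the true parameters. In this article, the memberships are arbitrary unknown constants, the groups may overlap heavily, and their number may grow polynomially with the sample size. We show that the penalized mixture likelihood can then be inconsistent, and we replace it with an estimator based on signed membership weights. Under a design condition that ensures identifiability, this estimator needs no initial value and recovers the number of groups, the networks and the regulations. Its estimation error and required signal strength equal the minimax rates for *known* memberships, including their dependence on the number of groups, up to a remainder of any prescribed order. The main tool is a dimension-free lower bound for sums of Gaussian densities with polynomial coefficients.

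*Key words:* Heterogeneity analysis, Conditional Gaussian graphical model, Fixed partition model, Minimax rate.

## 1 Introduction

Patients who share a diagnosis often form subgroups with different molecular mechanisms. Such subgroups can be sought through differences in gene expression networks, using finite mixtures of Gaussian graphical models (Hao et al., 2018) or penalized fusion (Ren et al., 2022). Li, Zhang and Ma (2023), henceforth LZM, add regulators such as methylation and copy number. In their model, each of $K_0$ groups has its own regression of $p$ expressions on $q$ regulators and its own precision matrix.

Let $d$ and $s$ bound the numbers of nonzero regression coefficients and off-diagonal precision entries in a group, and put $D=d+s+p$. Theorem 1 of LZM states that some local maximizer of a penalized mixture likelihood recovers $K_0$ and all supports, with error $O_p(\sqrt{D\log(pq)/n})$. Every nonzero entry must be of larger order than this error. Their Condition (C6) further requires posterior membership probabilities close to zero or one.

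Related guarantees cover parts of this problem. Hao et al. (2018) allow a growing number $K$ of groups without regulators. They assume a similar separation and a good initial value, and obtain the error $\sqrt{K^5d\log p/n}+\sqrt{K^3(Ks+p)\log p/n}$, with $d$ and $s$ counted over all groups. The EM analyses of mixture regression by Kwon and Caramanis (2020) and Wang, Zhang and Mai (2023) also need large separation and good initial values. Khalili et al. (2026) establish feature selection in overspecified mixtures of regressions of fixed dimension. Gassiat and Naulet (2026) and Nguyen et al. (2026) determine how separation affects order estimation and parameter estimation in Gaussian mixtures.

In all of these works, each sample joins a group with probabilities that do not depend on covariates. This is restrictive for regulators, since copy number profiles themselves differ between cancer subtypes. Leaving the memberships unrestricted gives the fixed partition model, whose identifiability was studied by Hennig (2000). Estimating the memberships along with the parameters is inconsistent when groups overlap (Bryant and Williamson, 1978). Langevin (2024) obtains consistency in a regime where classification becomes perfect. Algebraic methods for switched systems tolerate arbitrary switching and noise in fixed dimension (Hojjatinia et al., 2020). We know of no result giving optimal rates for high-dimensional regressions and networks with unrestricted memberships and overlapping groups.

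Our goal is to provide one, and we build on several existing ideas.

- Signed weights that cancel the other components of a mixture appear in Bolck et al. (2004) and Pivk and Le Diberder (2005), and in the functional differencing of Bonhomme (2012).
- Higher-order orthogonality goes back to Waterman and Lindsay (1996). Its combination with sample splitting is developed by Mackey et al. (2018) and Bonhomme et al. (2024).
- Our first step is a test-based estimator in the sense of Birgé (2006), with product statistics as in Waudby-Smith and Ramdas (2024).
- Our last step adapts the estimators of Cai et al. (2013) and Zhang and Zou (2014).

The new ingredient is that the required weights exist with bounds free of both the dimension and the number of groups. This improves the theorem of LZM in four respects.

1. The memberships are arbitrary. Their objective can be inconsistent in this generality (Proposition 2).
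2. Condition (C6) is replaced by a separation that, for bounded $K_0$, can be any positive constant. The estimator is defined from the data without an initial value.
3. The number of groups may grow, and the error has the optimal order $\sqrt{K_0^3D/n}$, with no logarithm.
4. The required signal drops from $\sqrt{D\log(pq)/n}$ to the optimal order $\sqrt{K_0\log(pqK_0)/n}$.

The last two rates hold up to a remainder that is negligible once $n$ exceeds the basic sample size requirement by a small power. In exchange, we assume bounded regulators and a global design condition, and the estimator is not computed in polynomial time.

Section 2 gives the estimator and the main theorem. Section 3 verifies the conditions in examples and gives lower bounds. Section 4 concludes, and the proofs are in the Appendix.

## 2 Methods

Let $x_1,\dots,x_n\in\mathbb R^{q+1}$, $q\ge1$, be deterministic with first entry 1. We observe independent vectors
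$$y_i\sim N\big(\Gamma^*_{z_i}x_i,\ (\Theta^*_{z_i})^{-1}\big),\qquad i\in[n]=\{1,\dots,n\}.\tag{1}$$
The memberships $z_i\in[K_0]$ are unknown constants, and an upper bound $K\ge K_0$ is given. The mixture model of LZM, and models in which membership depends on the regulators in any way, reduce to (1) by conditioning. Write $\mathcal A_k=\{i:z_i=k\}$, $N=n/K_0$ and $L=\log(npq)$.

Fix constants $M\ge1$ and $b\in(0,1]$, and integers $m\ge1$ and $r\ge2$. Positive constants $c,C$ depend only on these four. As in Hao et al. (2018), $\|\cdot\|_\infty$ is the largest absolute row sum of a matrix, and $\|\cdot\|_{\max}$ is its largest absolute entry. Let $\mathcal U$ be the set of pairs $\Upsilon=(\Gamma,\Theta)$ such that:

- $\Theta$ is symmetric, has eigenvalues in $[1/M,M]$, and has at most $s$ nonzero off-diagonal entries;
- $\Gamma$ has at most $d$ nonzero entries, and at most $d_0$ in each row, where $1\le d_0\le d$;
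- $\|\Gamma\|_\infty\le M$ and $\|\Theta\|_\infty\le M$.

Put $\|\Upsilon\|_2^2=\|\Gamma\|_F^2+\|\Theta\|_F^2$. All Gaussian densities below have precision eigenvalues in $[1/M,M]$. For two of them, define
$$\rho(f,f')^2=\|\mu-\mu'\|_2^2+\|\Theta-\Theta'\|_F^2 .$$
Let $\rho_i(\Upsilon,\Upsilon')$ be this distance between the two conditional densities at $x_i$.

Let $B=R\sqrt{\log(2K)}$, with $R$ as in the next lemma. A family $f_1,\dots,f_J$, $J\le K$, is *resolved* if its pairwise distances are at least $b$ and, for each $k$, at most $m$ indices $l$ satisfy $\rho(f_k,f_l)<B$. Set $a_{kl}=e^{-\rho(f_k,f_l)}$ for these indices, and $a_{kl}=K^{-1}e^{-\rho(f_k,f_l)}$ for the others.

**Lemma 1.** *There are constants $R,C_0,c_0$, depending only on $(M,b,m,r)$, such that the following hold for every resolved family and every $k$.*

*(a) There is a function $w$ with $|w|\le C_0$ and $\|w\|_{L^8(f_l)}\le C_0a_{kl}$ such that, for all $l$ and all polynomials $P$ of degree at most $2r$,*
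$$\int wPf_l=1\{l=k\}\int Pf_k .$$

*(b) If $f'_1,\dots,f'_{J'}$ is another resolved family, there is a function $\psi$ with $|\psi|\le1$ and $\|\psi\|_{L^8(f_l)}\le a_{kl}$ such that, for all $l$,*
$$\int\psi f'_l=0,\qquad \int\psi f_l=c_0\,1\{l=k\}\min_{l'}\{1\wedge\rho(f_k,f'_{l'})\}.$$

Regression functions may cross, so we allow $n_0\ge0$ exceptional samples. A list $\boldsymbol\Upsilon=(\Upsilon_1,\dots,\Upsilon_J)$ in $\mathcal U$, $J\le K$, is *$t$-admissible* if there is a set $\mathcal I\subseteq[n]$, omitting at most $n_0$ samples, with the following property. For every $k$, the quantity $\min_{i\in\mathcal I}\rho_i(\Upsilon_k,\Upsilon_l)$ is at least $tb$ for all $l\ne k$, and at least $tB$ for all but at most $m$ indices $l\in[J]$.

Take a minimal $n^{-4}$-net of $\mathcal U$ in $\|\cdot\|_2$, and let $\mathcal L$ consist of the 1-admissible lists drawn from it. For each such list, fix one set $\mathcal I(\boldsymbol\Upsilon)$. Split the samples into $\mathcal H_1$ and $\mathcal H_2$ by independent fair coins. The estimator has four steps and a threshold $\lambda>0$.

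**(i) Number of groups.** Let $\tau=K\sqrt{DL/n}$. For $\boldsymbol\Upsilon,\boldsymbol\Upsilon'\in\mathcal L$ and an index $k$ of $\boldsymbol\Upsilon$, let $\psi_i$ be given by Lemma 1(b) for the two families of conditional densities at $x_i$. Define
$$T=\prod_{i\in\mathcal H_1\cap\mathcal I(\boldsymbol\Upsilon)\cap\mathcal I(\boldsymbol\Upsilon')}\{1+\tau\psi_i(y_i)\}.$$
Discard $\boldsymbol\Upsilon'$ if $T\ge nK|\mathcal L|$ for some $(\boldsymbol\Upsilon,k)$. Let $\tilde{\boldsymbol\Upsilon}$ be a shortest remaining list, and let $\hat K_0$ be its length.

**(ii) Weights.** For $i\in\mathcal H:=\mathcal H_2\cap\mathcal I(\tilde{\boldsymbol\Upsilon})$ and $k\le\hat K_0$, let $w_{ik}$ be the value at $y_i$ of the function in Lemma 1(a), applied to $\tilde{\boldsymbol\Upsilon}$ at $x_i$.

**(iii) Regulations.** Row $j$ of $\hat\Gamma_k$ minimizes $\sum_{i\in\mathcal H}w_{ik}(y_{ij}-u^Tx_i)^2$. The minimum is over vectors $u$ with $\|u\|_1\le2M$ and at most $d_0$ nonzero entries, each of absolute value at least $\lambda$.

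**(iv) Networks.** Let
$$\hat\Sigma_k=\sum_{i\in\mathcal H}w_{ik}(y_i-\hat\Gamma_kx_i)(y_i-\hat\Gamma_kx_i)^T\Big/\sum_{i\in\mathcal H}w_{ik}.$$
Let $\check\Theta_k$ minimize $\|\hat\Sigma_k\Theta-I\|_{\max}$ over symmetric $\Theta$ with $\|\Theta\|_\infty\le M$. Then $\hat\Theta_k$ minimizes $\frac12\mathrm{tr}(\Theta\hat\Sigma_k\Theta)-\mathrm{tr}\,\Theta$ over symmetric $\Theta$ that satisfy $\|\Theta-\check\Theta_k\|_{\max}\le\lambda/2$ and vanish wherever $\check\Theta_k$ is below $\lambda$ in absolute value.

If a step is undefined, the output is arbitrary.

**Rationale.** Posterior membership probabilities give unbiased group moments only after averaging over a correct model for the memberships. The identity in Lemma 1(a) holds under each component separately, so no such model is needed. It also holds for polynomials of degree $2r$, so an error $\varepsilon$ in $\tilde{\boldsymbol\Upsilon}$ causes a bias of order only $\varepsilon^r$. The factor $K^{-1}$ in $a_{kl}$ keeps the many distant groups from inflating the variance.

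### 2.1 Computation

Each function in Lemma 1 is obtained from a finite-dimensional convex problem, displayed in (5). Steps (i) and (iii) are finite searches, and step (i) ranges over up to $\exp(CKDL)$ lists. The procedure therefore establishes what is statistically attainable, and we make no claim of computational efficiency.

### 2.2 Theoretical properties

The quantities $p,q,d,d_0,s,K,K_0,n_0,\lambda$ and $\kappa$ may depend on $n$. We assume the following.

**(A1)** $\Upsilon_k^*=(\Gamma_k^*,\Theta_k^*)\in\mathcal U$ for every $k$.

**(A2)** The entries of the $x_i$ are bounded by $M$. For every $k$, every set $\mathcal E$ of at most $2n_0$ samples, and every unit vector $u$ with at most $2d_0$ nonzero entries,
$$N/M\le\sum_{i\in\mathcal A_k\setminus\mathcal E}(u^Tx_i)^2\le MN .$$

**(A3)** The true list is 2-admissible.

**(A4)** There is $\kappa\in(0,1]$ such that, for every list $\boldsymbol\Upsilon'$ in $\mathcal U$ of length at most $K_0$ and every $\mathcal E$ as above,
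$$\max_k\frac1N\sum_{i\in\mathcal A_k\setminus\mathcal E}\min_l\{1\wedge\rho_i(\Upsilon_k^*,\Upsilon_l')\}\ \ge\ \kappa\max_k\min_l\{1\wedge\|\Upsilon_k^*-\Upsilon_l'\|_2\}.$$

**(A5)** $\varepsilon_n:=\kappa^{-1}K\sqrt{d_0DL/n}\to0$.

**(A6)** All nonzero entries of the $\Gamma_k^*$ and $\Theta_k^*$ have absolute value at least $2\lambda$, where
$$\lambda\gg\nu:=\sqrt{K_0\log(2pqK_0)/n}+\varepsilon_n^r .$$

Condition (A1) corresponds to (C1) and (C2) of LZM. Condition (A2) is a sparse eigenvalue condition, and it makes the group sizes comparable.

For bounded $K$, take $m=K$. Then (A3) only asks for distance $2b$, with $b$ as small as we like, so classification can be almost as poor as guessing. For growing $K$, each group may overlap with $m-1$ others. The remaining groups must be at distance of order $\sqrt{\log K}$, the scale below which general Gaussian mixtures need superpolynomially many samples (Regev and Vijayaraghavan, 2017).

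Condition (A4) involves no noise. It says that the parameters would be stably determined if the distribution of every $y_i$ were revealed. Some condition of this kind is unavoidable (Hennig, 2000). For example, take one binary regulator, equal mixing proportions and a common variance. Two lines with values $(A,2A)$ and $(-A,-2A)$ at the two design points give the same distribution as two lines with values $(A,-2A)$ and $(-A,2A)$, however large $A$ is. A statement about a local maximizer near the truth does not detect this ambiguity. Proposition 1 gives simple sufficient conditions for (A4).

**Theorem 1.** *Suppose that (A1)–(A6) hold. Then, after a relabeling of the estimated groups:*

1. *$\hat K_0=K_0$ with probability tending to 1. This part does not need (A6).*
2. *The estimation error satisfies*
$$\sum_{k=1}^{K_0}\Big(\|\hat\Gamma_k-\Gamma_k^*\|_F+\|\hat\Theta_k-\Theta_k^*\|_F\Big)=O_p\bigg(\sqrt{\frac{K_0^3(d+s+p)}{n}}+K_0\,\varepsilon_n^r\bigg).$$
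3. *With probability tending to 1, $\hat\Gamma_k$ and $\hat\Theta_k$ have the supports of $\Gamma_k^*$ and $\Theta_k^*$ for all $k$.*

If $\varepsilon_n\le n^{-\delta}$ for some fixed $\delta>0$, choose $r\ge1/(2\delta)$. Then $\varepsilon_n^r$ drops out of both part 2 and (A6), and the resulting rates are optimal even for known memberships (Proposition 3). If $K$, $d_0$ and $1/\kappa$ are bounded, part 2 gives $\sqrt{D/n}$ as soon as $n\ge DL^{r/(r-1)}$.

To compare with LZM on their own ground, let $K$ be fixed, assume (A2), and assume (A4) with constant $\kappa$. These two design conditions replace their (C3) and are not implied by it. The remaining conditions follow from theirs.

- The posterior probabilities of groups $k$ and $l$ have expected product at least $\pi_k\pi_l(\int\sqrt{f_kf_l})^2\ge\pi_k\pi_le^{-C\rho_i^2}$, where the $\pi_k$ are the mixing proportions. So (C6), with its bound below $\pi_k\pi_l/2$, implies (A3) with $n_0=0$.
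- Let $\varepsilon_0=\sqrt{D\log(pq)/n}$ be their rate. Their (C2), (C4) and (C5) give $d_0\varepsilon_0\to0$, where $d_0$ is the actual row sparsity. Treating $n\le(pq)^{20}$ and $n>(pq)^{20}$ separately shows that $\varepsilon_n^2=o(\varepsilon_0)$. Hence (A5) holds, and (A6) holds for a suitable $\lambda$.

Since $pq\to\infty$ in their argument, our error is then $o_p(\varepsilon_0)$, already for $r=2$.

The weights need not use all genes. This allows selection when $p$ is much larger than $n$.

**Corollary 1.** *Assume (A1) and (A2). Suppose that the marginal model for a known set $\mathcal M$ of genes satisfies (A1)–(A5), with $D$ replaced by $|\mathcal M|(d_0+|\mathcal M|)$ and $L$ unchanged. Run steps (i) and (ii) on these genes only. Then parts 1 and 3 hold under (A6), with the new $\varepsilon_n$. For bounded $|\mathcal M|$, $K$, $d_0$ and $1/\kappa$, it suffices that $\log(pq)=o(n)$ and $\lambda\gg\sqrt{\log(2pq)/n}$.*

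## 3 Examples and lower bounds

We first reduce (A3) and (A4) to a condition on single linear forms. Let $n_{\min}=\min_k|\mathcal A_k|$.

**Proposition 1.** *Let $t_0\in(0,1]$ and $\eta<1$. Suppose that, for each unit vector $u$ with at most $2d_0$ nonzero entries, at most a fraction $\eta$ of each group satisfies $|u^Tx_i|<t_0$.*

*(a) If $\eta\le1/(2K_0)$ and $n_0\le n_{\min}/8$, then (A4) holds with $\kappa=t_0n_{\min}/(4N)$.*

*(b) If $\|\Theta_k^*-\Theta_l^*\|_F\ge2b$ for all $k\ne l$ and $n_0=0$, then (A4) holds with $\kappa=bt_0(1-\eta)n_{\min}/N$.*

*(c) If $\|\Upsilon_k^*-\Upsilon_l^*\|_2\ge4b/t_0$ for all $k\ne l$ and $m=K$, then (A3) holds with $n_0=\lfloor K^2\eta n\rfloor$.*

Parts (a) and (c) cover continuous regulators with bounded $K$. Suppose the bounded $x_i$ are drawn independently from group-specific laws with $\mathbb P(|u^Tx|<t)\le Ct$ for all sparse unit $u$. The Vapnik–Chervonenkis inequality gives $\eta\le Ct_0+O_p(\sqrt{d_0L/n})$. So a small constant $t_0$ works, and any constant separation in $\|\cdot\|_2$ suffices. Part (b) covers discrete regulators and growing $K_0$, with $\kappa$ free of $K_0$.

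The next result explains why we change the estimator. Theorem 1 covers its setting when the regulator has a bounded density in each group.

**Proposition 2.** *Let $p=q=1$, $K_0=2$ and $y_i\sim N(\mu_{z_i}+\gamma u_i,1)$, where $\mu_1\ne\mu_2$, the numbers $\mu_1,\mu_2,\gamma$ are nonzero, and the $u_i$ are bounded. Suppose that the group proportions have positive limits and that the group averages of $u_i$ have limits $\bar u_1\ne\bar u_2$. Consider the objective of LZM with a penalty satisfying their (C7) and tuning parameters tending to zero. For some $\delta>0$, with probability tending to 1, it has no local maximizer with exactly two distinct components lying within $\delta$ of the two true ones.*

**Proposition 3.** *Assume (A1), (A2) and (A5), and let the memberships be known.*

*(a) Suppose each $\Upsilon_k^*$ has a number of nonzero entries of order $D$, all at least $2\lambda\gg N^{-1/2}$ in absolute value. Move each of them by $\pm c/\sqrt N$, preserving symmetry. For every estimator, the loss in Theorem 1 is at least of order $\sqrt{K_0^3D/n}$, with probability bounded away from zero, at one of these parameters.*

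*(b) Suppose $pq\to\infty$ and at least half the entries of each $\Upsilon_k^*$ are zero. Change one zero entry, or one symmetric pair, to $2\lambda$. If $\lambda\le c\sqrt{K_0\log(2pqK_0)/n}$, no estimator recovers the supports consistently over these parameters.*

These perturbations change every $\rho_i$ by $o(1)$. In the settings of Proposition 1, they therefore preserve (A1)–(A5) up to constants.

## 4 Discussion

Under Conditions (A1)–(A6), $n$ unknown and unrestricted memberships cost only a constant factor and the remainder $\varepsilon_n^r$. This remains true when the memberships themselves cannot be recovered.

Several questions are left open. The estimator uses upper bounds on the sparsity and on the model constants, and we have not studied adaptation to them. We do not know whether the remainder is necessary when $\varepsilon_n$ decreases very slowly. Finally, steps (ii)–(iv) use step (i) only through Result 1 below, so a fast substitute for that search would be the main step toward a practical method.

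## 5 Appendix

### 5.1 Construction of the weights

Write $\|\cdot\|_f$ for the norm of $L^2(f)$. We use two dimension-free facts about a nonzero polynomial $P$ of degree at most $k\ge1$ under a Gaussian density $f$.

- *Hypercontractivity* (Janson, 1997, Chapter 5): $\|P\|_{L^j(f)}\le(j-1)^{k/2}\|P\|_f$ for $j\ge2$.
- *Anti-concentration* (Carbery and Wright, 2001): $\mathbb P_f(|P|\le t\|P\|_f)\le Ckt^{1/k}$, with $C$ absolute.

**Lemma 2.** *Let $\rho=\rho(f,f')$, $Q=\log(f'/f)$ and $Q_0=Q-\mathbb E_fQ$. Then $\|Q_0\|_f^2$, $-\mathbb E_fQ$ and $-\log\int\sqrt{ff'}$ all lie between $c\rho^2$ and $C\rho^2$. If $\rho\le c$, then*
$$\|f'/f\|_f\le2,\qquad\|f'/f-1-Q_0\|_f\le C\rho^2,\qquad\Big\|f'/f-\sum_{j<r}Q^j/j!\Big\|_f\le C\rho^r .$$

*Proof.* Let $\alpha_j\in[M^{-2},M^2]$ be the eigenvalues of $\Theta^{-1/2}\Theta'\Theta^{-1/2}$, so that $\sum_j(\alpha_j-1)^2\asymp\|\Theta-\Theta'\|_F^2$. With $\delta=\mu'-\mu$, the three quantities are
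$$\tfrac12\sum_j(\alpha_j-1)^2+\|\Theta^{-1/2}\Theta'\delta\|_2^2,\qquad \tfrac12\sum_j(\alpha_j-1-\log\alpha_j)+\tfrac12\delta^T\Theta'\delta,$$
$$\tfrac12\sum_j\log\frac{1+\alpha_j}{2\sqrt{\alpha_j}}+\tfrac14\delta^T(\Theta^{-1}+\Theta'^{-1})^{-1}\delta .$$
Each is of order $\rho^2$. For $\rho\le1$, hypercontractivity gives $\|Q^j/j!\|_f\le(C\rho)^j$. Summing the series for $e^Q$ gives the remaining bounds. ∎

The next lemma is the key estimate. It allows the densities other than $f_0$ to be arbitrarily close to one another. The proof combines the Gaussian rotation of Maurey and Pisier (Pisier, 1986) with the classical derivation–division argument (Khovanskii, 1991).

**Lemma 3.** *Suppose $\rho(f_0,f_l)\ge\delta>0$ for $l=1,\dots,J$, and let $P_0,\dots,P_J$ be polynomials of degree at most $k$. If $\int_Af_0\ge1/2$, then*
$$\int_A\Big|\sum_{l=0}^JP_lf_l\Big|\ge c(M,J,k,\delta)\,\|P_0\|_{f_0}.$$

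*Proof.* *STEP 1: counting zeros.* Let $U_l,\chi_l$ be real trigonometric polynomials of bounded degree. We show that $\sum_{l\le J}U_le^{\chi_l}$ either vanishes identically or has a number of zeros on the circle bounded in terms of $J$ and the degrees.

This is clear for $J=1$. Otherwise assume $U_J\not\equiv0$, divide by $U_Je^{\chi_J}$, and differentiate. The result is $U_J^{-2}e^{-\chi_J}$ times a sum of the same form with $J-1$ terms. If that sum vanishes identically, analyticity shows that the original sum is a constant multiple of $U_Je^{\chi_J}$. If not, any closed arc between two zeros of the original sum contains a zero of $U_J$ or of the shorter sum, by Rolle's theorem. Induction completes this step.

*STEP 2: an inequality on the circle.* Let mes denote the uniform probability measure on the circle. Consider
$$F=1+\sum_{l=1}^J\Phi_le^{\chi_l},$$
where each $\chi_l$ has degree at most 2 and $\sup|\chi_l'|\ge\sigma>0$, and each $\Phi_l$ is a ratio of trigonometric polynomials of degree at most $k$. We claim that for each $\eta>0$ there is $\epsilon=\epsilon(J,k,\sigma,\eta)>0$ with $\mathrm{mes}\{|F|\le\epsilon\}\le\eta$.

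We use induction on $J$, for all $k$ and $\eta$ at once. The case $J=0$ is trivial, and we may assume $\Phi_J\not\equiv0$. Write $\Phi_J$ as a constant times $U/V$, with $\sup|U|=\sup|V|=1$. The logarithmic derivative of $\Phi_Je^{\chi_J}$ is
$$h=\frac{\sup|\chi_J'|}{UV}\,\big\{\varphi UV+\beta(U'V-UV')\big\},\qquad\varphi=\frac{\chi_J'}{\sup|\chi_J'|},\quad\beta=\frac1{\sup|\chi_J'|}.$$
Let $(U,V,\varphi,\beta)$ range over the compact set on which $U,V,\varphi$ have supremum norm 1, $\varphi$ has mean zero, and $0\le\beta\le1/\sigma$. The expression in braces never vanishes identically, because $\varphi UV$ has higher degree than $U'V-UV'$. By compactness, there is $a=a(k,\sigma,\eta)>0$ such that $\mathrm{mes}\{|h|<a\}\le\eta/3$.

The function
$$F_1=F-F'/h=1+\sum_{l<J}\big\{\Phi_l-(\Phi_l'+\chi_l'\Phi_l)/h\big\}e^{\chi_l}$$
has the same form as $F$, with $J-1$ terms and degrees bounded in terms of $k$. By induction, $\mathrm{mes}\{|F_1|\le\epsilon_1\}\le\eta/3$ for some $\epsilon_1>0$.

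Apply STEP 1 to $F'$ after clearing denominators. It shows that the circle splits into at most $C(J,k)$ arcs on which $F$ is smooth and monotone. Therefore $\int_{\{|F|\le\epsilon\}}|F'|\le2C(J,k)\epsilon$, and
$$\mathrm{mes}\{|F|\le\epsilon,\ |F'|>\sqrt\epsilon\}\le C(J,k)\sqrt\epsilon .$$
Choose $\epsilon$ so that this is at most $\eta/3$ and $\epsilon+\sqrt\epsilon/a\le\epsilon_1$. Then $\{|F|\le\epsilon\}$ is covered by the three exceptional sets, which proves the claim.

*STEP 3: Gaussian rotation.* Assume $P_0\ne0$. For independent standard Gaussian vectors $Z,Z'$, put
$$Y_t=\mu_0+\Theta_0^{-1/2}(Z\cos t+Z'\sin t).$$
Each $Y_t$ has density $f_0$. Given $(Z,Z')$, the function $\chi_l(t)=\log(f_l/f_0)(Y_t)$ is a trigonometric polynomial of degree at most 2, and $P_l(Y_t)$ is one of degree at most $k$.

Since $Y_0$ and $Y_{\pi/2}$ are independent, Lemma 2 shows that $\chi_l(0)-\chi_l(\pi/2)$ has second moment at least $c\delta^2$. It is a quadratic polynomial in $(Z,Z')$, bounded in absolute value by $\frac\pi2\sup|\chi_l'|$. By anti-concentration, there is $\sigma=\sigma(M,J,\delta)>0$ such that $\min_l\sup|\chi_l'|\ge\sigma$ with probability at least $15/16$.

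Apply STEP 2 with $\eta=1/16$ and average over $t$. This gives
$$\mathbb P_{f_0}\Big(\Big|\sum_lP_lf_l\Big|\le\epsilon|P_0|f_0\Big)\le1/8 .$$
Anti-concentration also gives $\mathbb P_{f_0}(|P_0|\le c\|P_0\|_{f_0})\le1/8$. Hence $|\sum_lP_lf_l|\ge c\epsilon\|P_0\|_{f_0}f_0$ on a subset of $A$ of probability at least $1/4$. ∎

**Proof of Lemma 1.** *STEP 1: blocks.* We form at most $2K$ blocks. Block $u$ has a center $\phi_u$, which is a Gaussian density, and a linear space $\mathcal V_u$ with norm $\|g\|_u=\|g/\phi_u\|_{\phi_u}$.

For (a), the centers are the $f_l$, and $\mathcal V_l=\{Pf_l:\deg P\le2r\}$.

For (b), let $\eta_0\le b/3$ be a small constant, and pair $f_l$ with $f'_{l'}$ when their distance is at most $\eta_0$. Each density has at most one partner. A pair gives a block with center $f_l$ and space $\mathrm{span}\{f_l,f'_{l'}\}$. Each unpaired density is the center of a block consisting of its multiples.

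In both cases every $f_l$ is a center, and we give its block the index $l$. Write $\rho_{uv}=\rho(\phi_u,\phi_v)$, and call $u,v$ neighbors, $u\sim v$, if $\rho_{uv}<B/2$. The neighboring centers of $u$ that come from one family are mutually closer than $B$. So $u$ has at most $2m$ neighbors, itself included.

We claim that there is $c_1>0$, independent of $R$, such that
$$\int_A\Big|\sum_{v\sim u}g_v\Big|\ge c_1\|g_u\|_u\qquad\text{whenever } g_v\in\mathcal V_v\text{ and }\int_A\phi_u\ge\tfrac12 .\tag{2}$$
In (a), this is Lemma 3 with $\delta=b$.

In (b), first let $u$ be a pair $(f,f')$ at distance $\rho$. Write $g_u=\alpha f+\alpha'(f'-f)$ and $P=\alpha+\alpha'Q_0$. Lemma 2 gives
$$\|P\|_f\asymp|\alpha|+|\alpha'|\rho,\qquad\|g_u/f-P\|_f\le C\eta_0\|P\|_f .$$
The other densities involved number at most $4m$ and are at distance at least $b/2$ from $f$. By Lemma 3, the left side of (2) is at least $(c-C\eta_0)\|P\|_f$, where $c$ and $C$ do not depend on $\eta_0$. Fixing $\eta_0$ small proves (2) for pairs, and it also gives $\|g_u\|_u\asymp|\alpha|+|\alpha'|\rho$. For an unpaired block, (2) is Lemma 3 with $\delta=\eta_0$.

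*STEP 2: combining the blocks.* Let $A_u=\{y:\phi_v(y)\le8m\phi_u(y)\text{ for all }v\}$. Under $\phi_u$, Markov's inequality shows that a given neighbor violates this inequality with probability at most $1/(8m)$. A non-neighbor does so with probability at most $\int\sqrt{\phi_u\phi_v}\le e^{-cB^2}$. Thus $\int_{A_u}\phi_u\ge1/2$ for large $R$. Moreover, for all $u,v$,
$$\int_{A_u}\phi_v\le\int\sqrt{8m\phi_u\phi_v}\le Ce^{-c\rho_{uv}^2}.\tag{3}$$
By (3) and the Cauchy–Schwarz inequality, $R$ can be chosen so that non-neighbors satisfy
$$\int_{A_u}|g_v|\le\frac{c_1}{4K^2}e^{-\rho_{uv}}\|g_v\|_v .$$
For $g=\sum_vg_v$, inequality (2) then gives
$$c_1\|g_u\|_u\le\int_{A_u}|g|+\frac{c_1}{4K^2}\sum_ve^{-\rho_{uv}}\|g_v\|_v .\tag{4}$$
Multiply (4) by $e^{-\rho_{ku}}$, sum over $u$, and use $\rho_{ku}+\rho_{uv}\ge\rho_{kv}$. This yields
$$\frac{c_1}2\sum_ve^{-\rho_{kv}}\|g_v\|_v\le\sum_ue^{-\rho_{ku}}\int_{A_u}|g| .$$
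Substituting into (4) with $u=k$, we obtain
$$c_1\|g_k\|_k\le\int|g|W,\qquad W=1_{A_k}+\frac1{2K^2}\sum_ue^{-\rho_{ku}}1_{A_u}.$$
Here $W\le2$. By (3) and the triangle inequality, for large $R$,
$$\|W\|_{L^8(f_l)}\le Ce^{-c\rho_{kl}^2}+CK^{-1}e^{-\rho_{kl}}\le Ca_{kl}.$$

*STEP 3: duality.* Let $\Lambda\ne0$ be a linear functional on $\mathcal V_k$ of norm at most $C$. By STEP 2, $g$ determines $g_k$. Let $g^\star$ solve
$$\text{minimize }\int|g|W\quad\text{over }g\in\sum_v\mathcal V_v\text{ with }\Lambda(g_k)=1 .\tag{5}$$
The objective is a norm on this finite-dimensional space of analytic functions, so the minimum is attained. By STEP 2, it is at least $c$. Since $g^\star$ vanishes only on a null set, the first-order condition shows that
$$w=W\,\mathrm{sign}(g^\star)\Big/\int|g^\star|W$$
satisfies $\int wg=\Lambda(g_k)$ for all $g$. Also $|w|\le CW$. If $\Lambda=0$, take $w=0$.

For (a), use $\Lambda(g_k)=\int g_k$. For (b), let $\Delta=\min_{l'}\{1\wedge\rho(f_k,f'_{l'})\}$. If $f_k$ is unpaired, use $\Lambda(\alpha f_k)=\alpha\Delta$. If $f_k$ is paired with $f'$, then $\Delta=\rho(f_k,f')$, and we use
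$$\Lambda\{\alpha f_k+\alpha'(f'-f_k)\}=\Delta(\alpha-\alpha').$$
This functional has norm at most $C$ by STEP 1, and it vanishes at $f'$. In either case, $\psi=c_0w$ has the required properties for a small constant $c_0$. ∎

### 5.2 Proofs

Throughout, $n$ is large. By (A5), $\tau\to0$ and $K,D\le n$. Counting supports and covering Euclidean balls gives $\log(nK|\mathcal L|)\le CKDL$. By (A2), $|\mathcal A_k|\le MN$ and
$$\max_i\rho_i(\Upsilon,\Upsilon')\le M\sqrt{2d_0}\,\|\Upsilon-\Upsilon'\|_2\qquad\text{on }\mathcal U.\tag{6}$$
Theorem 1 follows from two results.

**Result 1.** *Under (A1)–(A5), with probability tending to 1, $\hat K_0=K_0$ and, after relabeling, $\max_{i,k}\rho_i(\tilde\Upsilon_k,\Upsilon_k^*)\le C\varepsilon_n$.*

*Proof.* Let $\boldsymbol\Upsilon^\circ$ consist of net points nearest to the $\Upsilon_k^*$. By (6), $\rho_i(\Upsilon_k^\circ,\Upsilon_k^*)\le n^{-3}$, so $\boldsymbol\Upsilon^\circ\in\mathcal L$ by (A3). By Lemma 2, the Kullback–Leibler divergence between the two data distributions is $O(n^{-5})$. We may therefore assume in this proof that $\boldsymbol\Upsilon^\circ$ generates the data, with the same memberships.

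If $\boldsymbol\Upsilon'=\boldsymbol\Upsilon^\circ$, every $\psi_i$ has mean zero, whatever $z_i$ is. So $T\ge0$ has mean one. By Markov's inequality and a union bound, $\boldsymbol\Upsilon^\circ$ is discarded with probability at most $1/n$.

Now let $\boldsymbol\Upsilon'\in\mathcal L$ have length at most $K_0$, and suppose
$$\max_k\min_l\|\Upsilon_k^*-\Upsilon_l'\|_2\ge C_1\tau/\kappa ,$$
where $C_1$ is a large constant. Note that $C_1\tau/\kappa\le1$ for large $n$. Put $\mathcal I=\mathcal I(\boldsymbol\Upsilon^\circ)\cap\mathcal I(\boldsymbol\Upsilon')$. Take $\boldsymbol\Upsilon=\boldsymbol\Upsilon^\circ$, and take the index $k$ supplied by (A4) with $\mathcal E=\mathcal I^c$. Lemma 1(b) and admissibility give
$$\sum_{i\in\mathcal I}\mathbb E\psi_i\ge\tfrac12c_0C_1\tau N,\qquad\sum_{i\in\mathcal I}\mathbb E\psi_i^2\le mMN+n/K^2\le CN .$$
Use $(1+v)^{-1}\le1-v+2v^2$ for $|v|\le1/2$, and average over the coins. Then
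$$\mathbb E\,T^{-1}\le\exp\Big(-\frac\tau2\sum_{i\in\mathcal I}\mathbb E\psi_i+\tau^2\sum_{i\in\mathcal I}\mathbb E\psi_i^2\Big)\le\exp\{-(c_0C_1/4-C)\tau^2N\}.$$
Since $\tau^2N\ge KDL$, Markov's inequality and a union bound over $\mathcal L$ show that, for large $C_1$, all such lists are discarded with probability tending to 1.

Consequently $\hat K_0\le K_0$, and each $\Upsilon_k^*$ is within $C_1\tau/\kappa$ of an entry of $\tilde{\boldsymbol\Upsilon}$. By (6), the corresponding distances $\rho_i$ are at most $C\varepsilon_n=o(1)$. By (A3), different groups are matched with different entries. ∎

**Result 2.** *Under (A1)–(A6), parts 2 and 3 of Theorem 1 hold.*

*Proof.* *STEP 1: the second half of the design.* For independent positive semidefinite $j\times j$ matrices of norm at most $H$, whose sum has expectation at least $\mu I$, the smallest eigenvalue of the sum is below $\mu/2$ with probability at most $j\exp\{-\mu/(8H)\}$ (Tropp, 2012).

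Fix $\boldsymbol\Upsilon\in\mathcal L$, a group $k$, and a set $S$ of at most $2d_0$ columns. Apply this bound to the matrices $1\{i\in\mathcal H_2\}x_{iS}x_{iS}^T$ for $i\in\mathcal A_k\cap\mathcal I(\boldsymbol\Upsilon)$, with $H=2d_0M^2$ and $\mu=N/(2M)$. There are at most $\exp(CKDL)$ choices of $(\boldsymbol\Upsilon,k,S)$, and $N/d_0\gg KDL$ by (A5). So, with probability tending to 1, for every $k$ all principal submatrices of order at most $2d_0$ of
$$G=\frac1N\sum_{i\in\mathcal H\cap\mathcal A_k}x_ix_i^T$$
have eigenvalues in $[1/(4M),M]$.

From now on, condition on the coins and the data in $\mathcal H_1$, on this event and that of Result 1. We suppress the index $k$. All bounds are uniform in the conditioning, and all $O_p$ bounds in STEPS 2–4 hold for the maximum over $k$.

*STEP 2: weighted moments.* Put $\zeta=\varepsilon_n^r$ and $\ell=\log(2pqK_0)$. For $i\in\mathcal H\cap\mathcal A_l$, let $a_i$ be the number $a_{kl}$ computed from $\tilde{\boldsymbol\Upsilon}$ at $x_i$, and let $\varrho_i=\rho_i(\Upsilon_k^*,\Upsilon_l^*)$. By Result 1 and admissibility, $a_i(1+\varrho_i)^4\le C$ for all $i$, and this bound improves to $C/K$ outside at most $m$ groups. Hence (A2) gives
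$$\frac1N\sum_{i\in\mathcal H}a_i(1+\varrho_i)^4(u^Tx_i)^2\le C\|u\|_2^2\qquad\text{if $u$ has at most $2d_0$ nonzero entries}.\tag{7}$$
Taking the intercept direction shows that $\sum_ia_i(1+\varrho_i)^4\le CN$.

For polynomials $\xi_i$ of degree at most 2 in $y_i$, define
$$\langle\xi\rangle=\frac1N\sum_{i\in\mathcal H}w_{ik}\xi_i,\qquad[\xi]=\frac1N\sum_{i\in\mathcal H\cap\mathcal A_k}\mathbb E\xi_i .$$
Let $\sigma_i^2=\mathbb E\xi_i^2$, $\sigma^2=N^{-1}\sum_ia_i\sigma_i^2$ and $\bar\sigma=\max_i\sigma_i$. We claim that
$$|\mathbb E\langle\xi\rangle-[\xi]|\le C\zeta\sigma,\qquad\mathrm{Var}\langle\xi\rangle\le C\sigma^2/N,\tag{8}$$
$$\mathbb P\Big\{|\langle\xi\rangle-\mathbb E\langle\xi\rangle|>C\big(\sigma\sqrt{t/N}+\bar\sigma t/N\big)\Big\}\le2e^{-t}.\tag{9}$$

For $i\in\mathcal A_l$, let $f$ be the fitted density and $f^*$ the true density of group $l$ at $x_i$. By Lemma 2, $f^*/f$ is a polynomial of degree at most $2r-2$ plus a remainder of $L^2(f)$ norm at most $C\zeta$. By Lemma 1(a), the polynomial contributes nothing to $\mathbb E\{(w_{ik}-1\{l=k\})\xi_i\}$. By Hölder's inequality, the remainder contributes at most $C\zeta a_i\|\xi_i\|_{L^4(f)}$.

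Next, $\|\xi_i\|_f^2\le\|\xi_i\|_{L^4(f^*)}^2\|f/f^*\|_{f^*}$, so hypercontractivity gives $\|\xi_i\|_{L^4(f)}\le C\sigma_i$. Summing over $i$ and using the Cauchy–Schwarz inequality proves the first bound in (8).

Similarly, $\mathbb Ew_{ik}^4\le\|f^*/f\|_f\|w_{ik}\|_{L^8(f)}^4\le Ca_i^4$. For $j\ge2$, it follows that
$$\mathbb E|w_{ik}\xi_i|^j\le C_0^{j-2}(\mathbb Ew_{ik}^4)^{1/2}(\mathbb E\xi_i^{2j})^{1/2}\le a_i\,j!\,(C\sigma_i)^j .$$
This gives the variance bound. It is also the moment condition of Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), which gives (9).

Since $d_0\ell/N\to0$, we obtain the following consequence.

**(U)** For any family of at most $(2pqK_0)^C$ statistics with $\sigma\le C$ and $\bar\sigma\le C\sqrt{d_0}$, the largest value of $|\langle\xi\rangle-\mathbb E\langle\xi\rangle|$ is $O_p(\sqrt{\ell/N})$, and the largest value of $|\langle\xi\rangle-[\xi]|$ is $O_p(\nu)$.

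Put $\mathbf e_i=y_i-\Gamma_k^*x_i$ and $\Sigma=(\Theta_k^*)^{-1}$. In every group, the coordinates of $\mathbf e_i$ and of $\Theta_k^*\mathbf e_i$ have bounded means and variances. By (7), statement (U) therefore applies to the constant 1 and to the entries of
$$xx^T,\qquad x\mathbf e^T,\qquad\mathbf e\mathbf e^T-\Sigma,\qquad(v^Tx)x,\qquad(v^Tx)\mathbf e,$$
for nonrandom $v$ of bounded norm with at most $2d_0$ nonzero entries. Note that $[xx^T]=G$, $[x\mathbf e^T]=0$ and $[\mathbf e\mathbf e^T-\Sigma]=0$.

*STEP 3: selection of the regulations.* Let $u^*$ be row $j$ of $\Gamma_k^*$, with support $S$. Put $\hat G=\langle xx^T\rangle$ and $\hat g=\langle x\,\mathbf e_j\rangle$, where $\mathbf e_j$ is the $j$-th coordinate. Up to a positive factor and an additive constant, the objective in step (iii) is
$$q(u)=\tfrac12(u-u^*)^T\hat G(u-u^*)-\hat g^T(u-u^*).$$
For $h\in S$, let $v_h$ be the column of $G_{SS}^{-1}$ indexed by $h$, padded with zeros. For $h\notin S$, let $v_h$ equal 1 at $h$, equal $-G_{SS}^{-1}G_{Sh}$ on $S$, and vanish elsewhere. These vectors have bounded norm by STEP 1.

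Let $\nu'$ be the largest value, over $k,j,h$, of $\|\hat G-G\|_{\max}$, $|v_h^T\hat g|$ and $\|(\hat G-G)v_h\|_{\max}$. By (U), $\nu'=O_p(\nu)=o_p(\lambda)$. We work on the event that $\nu'/\lambda$ is below a small constant.

Feasible vectors have at most $2M/\lambda$ nonzero entries. On the union of two feasible supports, $\hat G-G$ therefore has operator norm at most $4M\nu'/\lambda$. So $\hat G$ has eigenvalues in $[c,C]$ there.

Let $\delta=\hat G_{SS}^{-1}\hat g_S$, padded with zeros. The gradient $\nabla=\hat G\delta-\hat g$ of $q$ at $u^*+\delta$ vanishes on $S$. Consider the identity
$$v_h^T\nabla=v_h^TG\delta+v_h^T(\hat G-G)\delta-v_h^T\hat g .$$
For $h\in S$, we have $v_h^T\nabla=0$ and $v_h^TG\delta=\delta_h$. For $h\notin S$, we have $v_h^T\nabla=\nabla_h$ and $v_h^TG\delta=0$. Thus $\|\delta\|_{\max}$ and $\|\nabla\|_{\max}$ are both at most $\nu'(1+\|\delta\|_1)$. Since $|S|\le M/(2\lambda)$, this gives
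$$\|\delta\|_1\le1,\qquad\|\delta\|_{\max}\le2\nu',\qquad\|\nabla\|_{\max}\le2\nu'.\tag{10}$$
By (A6), $u^o=u^*+\delta$ is feasible and has support $S$. Any feasible $u$ has $\|u_{S^c}\|_1\le\|u-u^o\|_2^2/\lambda$, so
$$q(u)-q(u^o)\ge(c/2-2\nu'/\lambda)\|u-u^o\|_2^2 .$$
Hence $u^o$ is the unique minimizer, and $\hat\Gamma_k$ has the correct support $\mathcal D$.

Write $\Delta=\hat\Gamma_k-\Gamma_k^*$, with rows $\Delta_j$ and row supports $S_j$. A set used as a subscript will mean that entries outside it are replaced by zero. The formula for $\delta$ also gives
$$\|\Delta\|_F\le C\|\langle\mathbf ex^T\rangle_{\mathcal D}\|_F .\tag{11}$$

*STEP 4: selection of the networks.* By (U), $\langle1\rangle=G_{11}+o_p(1)$ is bounded below. Also
$$\langle1\rangle(\hat\Sigma_k-\Sigma)=\langle\mathbf e\mathbf e^T-\Sigma\rangle+Z,\qquad Z=\Delta\hat G\Delta^T-\Delta\langle x\mathbf e^T\rangle-\langle\mathbf ex^T\rangle\Delta^T.\tag{12}$$
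By STEP 3, $|\Delta_j^T\hat G\Delta_{j'}|\le C\|\Delta_j\|_2\|\Delta_{j'}\|_2$. By (10), $\|\Delta_j\|_1\le1$ and $\|\Delta_j\|_2^2\le2\nu'$. With (U), these bounds give $\|\hat\Sigma_k-\Sigma\|_{\max}=O_p(\nu)$.

The matrix $\Theta_k^*$ is feasible in the definition of $\check\Theta_k$, and $\check\Theta_k-\Theta_k^*=\Theta_k^*(\Sigma\check\Theta_k-I)$. Therefore, with probability tending to 1,
$$\|\check\Theta_k-\Theta_k^*\|_{\max}\le2M^2\|\hat\Sigma_k-\Sigma\|_{\max}\le\lambda/2 .$$
By (A6), the entries of $\check\Theta_k$ of absolute value at least $\lambda$ form exactly the support $\mathcal S$ of $\Theta_k^*$, diagonal included. Every matrix feasible in the final minimization has support $\mathcal S$, and $\Theta_k^*$ is one of them. This proves part 3.

*STEP 5: estimation error.* We first bound the bias in Frobenius norm. Let $U$ have at most $d_0$ nonzero entries in each row, and take $\xi_i=\mathbf e_i^TUx_i$. Then $\sigma_i\le C(1+\varrho_i)\|Ux_i\|_2$, so (7), applied row by row, gives $\sigma\le C\|U\|_F$. Likewise, for any $p\times p$ matrix $U$, the choice $\xi_i=\mathrm{tr}\{U(\mathbf e_i\mathbf e_i^T-\Sigma)\}$ has $\sigma_i\le C(1+\varrho_i)^2\|U\|_F$. By (8) and duality,
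$$\|\mathbb E\langle\mathbf ex^T\rangle_{\mathcal F}\|_F\le C\zeta,\qquad\|\mathbb E\langle\mathbf e\mathbf e^T-\Sigma\rangle\|_F\le C\zeta,\tag{13}$$
for every index set $\mathcal F$ with at most $d_0$ entries in each row.

Take $\mathcal F=\mathcal D$ and $\mathcal F=[p]\times S_j$. By (U), (11), (13) and (A5), uniformly in $k$,
$$\|\Delta\|_F=O_p(\sqrt{d\ell/N}+\zeta)=o_p(1),\qquad\max_j\|\langle\mathbf e\,x_{S_j}^T\rangle\|_F=O_p(\sqrt{pd_0\ell/N}+\zeta)=o_p(1).$$
Bounding the terms of (12) row by row, we obtain, with probability tending to 1,
$$\|Z\|_F\le C\|\Delta\|_F^2+2\|\Delta\|_F\max_j\|\langle\mathbf e\,x_{S_j}^T\rangle\|_F\le\|\Delta\|_F .$$

Let $H=\hat\Theta_k-\Theta_k^*$. Its columns have at most $M/(2\lambda)$ nonzero entries, and $\|\hat\Sigma_k-\Sigma\|_{\max}=o_p(\lambda)$. Hence $\mathrm{tr}(H\hat\Sigma_kH)\ge c\|H\|_F^2$. Comparing the objective at $\hat\Theta_k$ and at $\Theta_k^*$ gives
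$$\tfrac12\mathrm{tr}(H\hat\Sigma_kH)\le-\mathrm{tr}\{H(\hat\Sigma_k-\Sigma)\Theta_k^*\}\le\|H\|_F\,\big\|\{(\hat\Sigma_k-\Sigma)\Theta_k^*\}_{\mathcal S}\big\|_F .$$
Combining this with (11) and (12), with probability tending to 1 and for all $k$,
$$\|\Delta\|_F+\|H\|_F\le CX_k,\qquad X_k=\|\langle\mathbf ex^T\rangle_{\mathcal D}\|_F+\big\|\{\langle\mathbf e\mathbf e^T-\Sigma\rangle\Theta_k^*\}_{\mathcal S}\big\|_F .$$
The two matrices in $X_k$ have at most $D$ nonzero entries in total. By (8), each entry has variance at most $C/N$. With (13), this gives $\mathbb EX_k^2\le C(D/N+\zeta^2)$. Markov's inequality for $\sum_kX_k$ proves part 2. ∎

**Proof of Corollary 1.** Result 1 and STEP 1 apply to the marginal model. The weights now depend only on $y_{i\mathcal M}$. In the bias calculation for (8), replace $\xi_i$ by $\mathbb E(\xi_i\mid y_{i\mathcal M})$, which is a polynomial of degree at most 2 with no larger $L^2$ norm. The moment bounds are unchanged, and (7) holds without the factor $(1+\varrho_i)^4$. Together with $d_0\ell/N\to0$, this is all that (U) and STEPS 3 and 4 use. ∎

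**Proof of Proposition 1.** For $\Upsilon\ne\Upsilon'$, let $\phi_i\in[0,1]$ be the share of $\|\Upsilon-\Upsilon'\|_2^2$ contributed by the precision matrices and by those rows $\Delta_j$ of $\Gamma-\Gamma'$ with $|\Delta_j^Tx_i|\ge t_0\|\Delta_j\|_2$. If $\Upsilon=\Upsilon'$, set $\phi_i=1$. Then $\rho_i\ge t_0\phi_i\|\Upsilon-\Upsilon'\|_2$, and $1-\phi_i$ has average at most $\eta$ over each group.

(a) Let $\phi_{il}$ refer to the pair $(\Upsilon_k^*,\Upsilon_l')$. Since $\min_l\phi_{il}\ge1-\sum_l(1-\phi_{il})$, its sum over $\mathcal A_k\setminus\mathcal E$ is at least $|\mathcal A_k|/2-2n_0\ge n_{\min}/4$. This gives (A4).

(b) If some $\Theta_k^*$ is at distance at least $b$ from all $\Theta_l'$, the left side of (A4) is at least $bn_{\min}/N$. Otherwise, we can relabel so that $\Theta_k'$ is the only member of the list within $b$ of $\Theta_k^*$. Then
$$\min_l\{1\wedge\rho_i(\Upsilon_k^*,\Upsilon_l')\}\ge bt_0\phi_{ik}\,(1\wedge\|\Upsilon_k^*-\Upsilon_k'\|_2),$$
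and summing over $\mathcal A_k$ gives (A4).

(c) For each of the fewer than $K^2/2$ true pairs, $\phi_i<1/2$ holds for at most $2\eta n$ samples. At all other samples, $\rho_i\ge2b$. ∎

**Proof of Proposition 2.** Suppose the claim fails. Along a subsequence, with probability bounded away from zero, there are then such local maximizers converging to the truth. The penalty is locally constant when all copies of a fitted component move together. So the derivatives of the log-likelihood in the intercept and slope of each fitted component vanish.

By the uniform law of large numbers and compactness, some weights $(\pi,1-\pi)$, $\pi\in[0,1]$, solve the limiting equations at the true components:
$$\sum_{l=1}^2\pi_l^*m_{kl}=0,\qquad\sum_{l=1}^2\pi_l^*\bar u_lm_{kl}=0,\qquad k=1,2 .$$
Here the $\pi_l^*$ are the limiting group proportions, and $m_{kl}=\mathbb E\{\omega_k(V)(V-\mu_k)\}$ for $V\sim N(\mu_l,1)$. The function $\omega_k$ is the posterior probability of component $k$ in the mixture $\pi N(\mu_1,1)+(1-\pi)N(\mu_2,1)$.

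Since $\bar u_1\ne\bar u_2$, all $m_{kl}$ vanish. If $0<\pi<1$, integration by parts gives $m_{11}=\mathbb E\omega_1'(V)$, which is nonzero because $\omega_1$ is strictly monotone. If $\pi=1$, then $m_{12}=\mu_2-\mu_1\ne0$, and the case $\pi=0$ is symmetric. Each case is a contradiction. ∎

**Proof of Proposition 3.** In both parts, the perturbations change row sums and eigenvalues by $o(1)$. By Lemma 2 and (A2), changing one entry or symmetric pair by $t$ costs Kullback–Leibler divergence at most $CNt^2$.

In (a), neighboring vertices of the hypercube therefore have divergence at most a small constant. By Assouad's argument (Tsybakov, 2009, Section 2.7.2), under the uniform prior any estimator gets each sign wrong with probability bounded below. If $h_k$ signs are wrong in group $k$, the loss is at least $c\sum_k\sqrt{h_k/N}\ge c\sum_kh_k/\sqrt{DN}$. The sum $\sum_kh_k$ is at most $K_0D$ and has expectation of that order. So it is of that order with probability bounded away from zero, which proves (a).

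In (b), there are at least $cK_0pq$ alternatives with distinct supports and pairwise divergences at most $CN\lambda^2$. Fano's inequality proves the claim. ∎
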